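# Rank Collapse from the Backward Correction in Noisy Dynamical Low-Rank Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projector splitting integrator for low-rank training has a substep that runs backward in time. The backward correction replaces this substep by a projection of the old weight onto the new basis. We ask what this projection does in the long run when the substeps see independent gradient noise. For isotropic Gaussian noise and general nonconvex losses with weight decay, we determine the small-step limit law of the weights. The projection adds a log-determinant penalty to the loss, and an $m\times n$ layer with $m>n$ loses exactly $\min\{r,\lceil (m-n)/2\rceil\}$ of its $r$ singular values, whatever the loss and the noise level. The fixed-rank basis-update & Galerkin integrator loses all of them. Augmenting the basis, or reusing the noise, keeps the corrected splitting at full rank. For linear regression with actual mini-batches, we show that the same mechanism holds the weights near zero for exponentially many steps.

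**Keywords.** Dynamical Low-Rank Training, Projector Splitting Integrator, Gradient Noise, Invariant Measure, Implicit Regularization

**AMS subject classifications.** 68T07, 65C30, 65L20, 60J60, 60B20

## 1. Introduction

Storing weight matrices as products of thin factors is a standard way to make large networks affordable. Dynamical low-rank training (DLRT) [16] derives the updates of these factors from time integrators for the gradient flow on the manifold of rank-$r$ matrices [12]. The usual choices are the projector splitting integrator (PSI) [14] and the basis-update & Galerkin (BUG) integrators [4, 5]. Their error bounds do not deteriorate when singular values become small [5, 11].

One substep of the PSI runs backward in time. The backward-corrected PSI (bc-PSI), which goes back to [1], replaces it by a projection of the old weight onto the new column space. The fixed-rank BUG integrator projects in the same way on both sides. Kusch, Schotthöfer, and Walter [13] studied the bc-PSI as a training method. They identified the part of the weight discarded by the projection as the obstacle in their descent estimate, and removed it by augmenting the basis. The resulting method is the abc-PSI. Their estimate is an upper bound, so it does not tell whether the discarded part ever does harm. Indeed, when all substeps use one common increment, the bc-PSI coincides with the PSI [21, Proposition 2.1].

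A stochastic optimizer may, however, draw new noise for every gradient evaluation. We therefore ask: *if the projection sits between two independent gradient evaluations, where do the weights go?* The convergence results of [9, 13] do not address this. They concern projected gradients of augmented schemes under decreasing learning rates.

We answer the question by computing the limit law of the weights (Theorem 5.9). The answer depends on the shape of the layer. The bc-PSI keeps its rank if the layer has at most as many outputs as inputs. Otherwise it loses one singular value for every two excess outputs, rounded up. The fixed-rank BUG integrator collapses to the zero matrix, and the abc-PSI keeps its full rank.

Noise is known to favor low rank in factorized networks. Varre, Sagitova, and Flammarion [18] show that a determinant decreases under label noise, and Chen et al. [6] describe attraction to invariant subnetworks. These effects come from multiplicative noise. Here the noise is additive and nondegenerate, and the collapse is produced by the integrator. Langevin schemes that target Gibbs measures on fixed-rank positive semidefinite matrices are constructed in [20], and regularization by projected noise is studied in [15]. We borrow the log-determinant as a test function from the theory of Wishart processes [3]. The main new difficulty is that collapsed singular values are as small as a single noise increment, so the usual expansion on the rank-$r$ manifold is not valid there.

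Section 2 fixes the notation and Section 3 states the integrators. Section 4 describes the limit laws, which are proved in Section 5. Section 6 treats mini-batch noise in linear regression.

## 2. Background and Notation

### 2.1. Training with Noisy Gradients

We consider one weight $W\in\mathbb R^{m\times n}$ with loss $\ell(W)$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ is the spectral norm. A noisy gradient step with learning rate $h$ has the increment

$$F(W,\xi)=-h\nabla\ell(W)+\varepsilon\xi,\qquad \varepsilon^2=2\theta h. \tag{2.1}$$

Here $\xi$ is a standard Gaussian matrix and $\theta>0$ is the temperature. This is the increment of Langevin training [19]. It is also the isotropic diffusion model of stochastic gradient descent at a fixed ratio of learning rate to batch size [10].

### 2.2. Gibbs Measures on Low-Rank Manifolds

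Let $\mathcal M_j$ be the manifold of $m\times n$ matrices of rank $j$, with the Frobenius metric. We write $\sigma_1\ge\sigma_2\ge\dots$ for singular values, $u_i,v_i$ for singular vectors, and $\Pi_j$ for the truncation of the singular value decomposition (SVD) to rank $j$. If $U$ has orthonormal columns, then $P_U=UU^\top$.

In SVD coordinates, the volume of $\mathcal M_j$ is [8]

$$d\mathrm{vol}_j\ \propto\ \prod_{i\le j}\sigma_i^{\,m+n-2j}\prod_{i<k\le j}(\sigma_i^2-\sigma_k^2)\;d\sigma\,dU\,dV, \tag{2.2}$$

where $dU$ and $dV$ are the invariant measures on the Stiefel manifolds. On $\mathcal M_j$ we set $z=\sum_{i\le j}\log\sigma_i$. With $\Delta$ the Laplace–Beltrami operator, (2.2) gives

$$\nabla z=\sum_{i\le j}\frac{u_iv_i^\top}{\sigma_i},\qquad \tau:=\|\nabla z\|^2=\sum_{i\le j}\sigma_i^{-2},\qquad \Delta z=(m+n-2j-1)\tau. \tag{2.3}$$

For an integer $\gamma\ge0$, the Gibbs measure of the penalized loss $\ell+\theta\gamma z$ is

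$$d\pi_{j,\gamma}\ \propto\ e^{-\ell/\theta}\,(\sigma_1\cdots\sigma_j)^{-\gamma}\,d\mathrm{vol}_j. \tag{2.4}$$

For the losses considered below, it can be normalized exactly when

$$\delta_j:=m+n-2j-\gamma+1\ \ge\ 1. \tag{2.5}$$

We let $\pi_{0,\gamma}$ be the point mass at the zero matrix.

## 3. Low-Rank Integrators with Noisy Gradients

Each integrator maps $Y=USV^\top\in\mathcal M_r$ to a new weight $Y_+$ with two gradient evaluations. The first has noise $\xi$ and updates the bases. With $Z=Y+F(Y,\xi)$, we let

$$P,\quad Q,\quad \widehat P\quad\text{be the orthogonal projectors onto the ranges of}\quad ZV,\quad Z^\top U,\quad [U,ZV].$$

The second evaluation has noise $\eta$. We call the noise *fresh* if $\eta$ is independent of $\xi$, and *shared* if $\eta=\xi$. Different iterations always use independent noise.

### 3.1. Fixed-Rank BUG Integrator

The $K$- and $L$-steps produce $ZV$ and $Z^\top U$. The $S$-step starts from the projected weight $PYQ$, so that

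$$Y_+=P\big(Y+F(PYQ,\eta)\big)Q. \tag{3.1}$$

We consider this method with fresh noise only.

### 3.2. Backward-Corrected PSI

The $K$-step produces $ZV$. The backward correction replaces $Y$ by $PY$, and the $L$-step starts from there:

$$Y_+=P\big(Y+F(PY,\eta)\big). \tag{3.2}$$

### 3.3. Augmented Backward-Corrected PSI

Since $\widehat PY=Y$, the projection discards nothing, and

$$\widehat Y=Y+\widehat PF(Y,\eta),\qquad Y_+=\Pi_r\widehat Y. \tag{3.3}$$

In [13] the rank is chosen by a tolerance. We truncate to rank $r$, so that all methods have the same budget.

In all five variants, $Y_+$ has rank $r$ almost surely. The reason is that, in suitable bases, the untruncated update contains a conditionally nondegenerate Gaussian $r\times r$ block. The iterates $Y_0,Y_1,\dots$ thus form a Markov chain on $\mathcal M_r$.

## 4. The Result: A Log-Determinant Penalty and the Surviving Rank

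Let

$$\mu_{h,N}=\frac1N\sum_{k=0}^{N-1}\mathrm{Law}(Y_k)$$

be the law of a uniformly chosen iterate. We prove that $\mu_{h,N}$ converges to $\pi_{q,\gamma}$ as $h\to0$ and $Nh\to\infty$, with the parameters of Table 1.

| Method | Noise | Penalty $\gamma$ | Surviving rank $q$ |
|---|---|---|---|
| bc-PSI, abc-PSI | shared | $0$ | $r$ |
| abc-PSI | fresh | $m-2r$ | $r$ |
| bc-PSI, $m\le n$ | fresh | $2(m-r)$ | $r$ |
| bc-PSI, $m>n$ | fresh | $2(m-r)$ | $\max\{0,\,r-\lceil (m-n)/2\rceil\}$ |
| fixed-rank BUG | fresh | $2(m+n-2r)$ | $0$ |

*Table 1. Limit laws for $2r<\min\{m,n\}$. In every row, $q$ is the largest $j\in\{1,\dots,r\}$ satisfying (2.5), or zero if there is none.*

A heuristic for $r=1$ and $\ell=0$ explains the role of the shape. The noise in the $K$-step tilts $u_1$, and projecting onto the tilted direction removes about $\varepsilon^2(m-1)$ from $\sigma_1^2$. Fresh noise in the $L$-step adds back $\varepsilon^2n$ on average. Thus $\sigma_1^2$ behaves like a squared Bessel process of dimension $n-m+1$, which is absorbed at zero when $m>n$. With shared noise, the $L$-step is aligned with the tilt and more than compensates for the projection.

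The surviving rank depends on neither $\ell$ nor $\theta$. If $m\ge n+2r-1$, as for a $3072\times768$ transformer layer with $r<384$, the bc-PSI with fresh noise concentrates at the zero matrix. The penalty is also substantial when no rank is lost. For $m=n$ and $\ell=\frac\lambda2\|W\|^2$, the mean of $\lambda\|Y\|^2/\theta$ under the limit law is $r(2n-r)$, $r(n+r)$, and $r^2$ in the first three rows of the table.

## 5. Limit Laws of the Integrators

We first compute the limiting generator near matrices of every rank. We then exclude all ranks below and above $q$, and finally identify the law on $\mathcal M_q$.

### 5.1. Assumptions

The following assumptions hold throughout this section.

- **(A1)** $\ell(W)=\ell_0(W)+\frac\lambda2\|W\|^2$ with $\lambda>0$. The function $\ell_0$ is smooth, and $\nabla\ell_0$ is Lipschitz continuous and bounded by $B$.
- **(A2)** $1\le r<\frac12\min\{m,n\}$. In particular, $m,n\ge r+2$.
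- **(A3)** $Y_0\in\mathcal M_r$ and $\theta>0$ are fixed, and $h\lambda\le\frac12$.

We abbreviate $F=F(Y,\xi)$ and $G=\nabla\ell(Y)$. For random matrices, $O(\cdot)$ and $o(\cdot)$ are meant in every $L^p$ with $p<\infty$. We fix a smooth nondecreasing function $\phi$ with $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$.

### 5.2. Preliminary Estimates

Since $(I-P)ZV=0$ and $U^\top Z(I-Q)=0$, we have

$$(I-P)Y=-(I-P)FP_V,\qquad Y(I-Q)=-P_UF(I-Q). \tag{5.1}$$

Together with (3.1)–(3.3), this shows that every variant satisfies

$$\|Y_+-Y\|\le C\varepsilon(\|\xi\|+\|\eta\|)+Ch(1+\|Y\|),\qquad \|Y_+\|\le\|(1-h\lambda)Y+\varepsilon\eta\|+hB. \tag{5.2}$$

Expanding the second bound gives $\mathbb E\|Y_+\|^{2p}\le(1-h\lambda)\|Y\|^{2p}+C_ph$ for each $p\in\mathbb N$. Hence the measures $\mu_{h,N}$ have uniformly bounded moments.

From now on, $\mu$ is a weak limit point of $\mu_{h,N}$ as $h\to0$ and $Nh\to\infty$. It is a probability measure on the matrices of rank at most $r$, and all its moments are finite. Define

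$$\mathcal A^hf(Y)=h^{-1}\,\mathbb E\big[f(Y_+)-f(Y)\big].$$

For bounded $f$, a telescoping sum yields

$$\int\mathcal A^hf\,d\mu_{h,N}=\frac{\mathbb Ef(Y_N)-f(Y_0)}{Nh}\longrightarrow0. \tag{5.3}$$

We use test functions that ignore small singular values. Let $\mathcal D$ consist of all $f\in C_c^\infty(\mathbb R^{m\times n})$ for which there is $a>0$ such that, for every $j$,

$$f(W)=f(\Pi_jW)\quad\text{whenever }\sigma_{j+1}(W)\le a.$$

To construct such functions, let $\Theta_a$ be the smooth map that replaces each singular value $\sigma$ by $\sigma\phi(\sigma/a)$. Then $\tilde f\circ\Theta_a\in\mathcal D$ for every $\tilde f\in C_c^\infty(\mathbb R^{m\times n})$. In particular, every $g\in C_c^\infty(\mathcal M_j)$ extends to an element of $\mathcal D$ supported in $\{\sigma_j>0\}$. It suffices to take a smooth extension $\tilde f$ supported in $\{\sigma_j>3a\}$, with $a$ small.

Near $\mathcal M_j$, a function $f\in\mathcal D$ is constant along the normal spaces of $\mathcal M_j$. Thus $\nabla f(W)$ is tangent to $\mathcal M_j$ at $\Pi_jW$. On $\mathcal M_j$, the Hessian $\nabla^2f$ vanishes on pairs of normal vectors, and its trace over the tangent space is $\Delta f$.

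The next lemma controls the projection for arbitrarily small singular values. It rests on Gaussian integration by parts, as in [17].

**Lemma 5.1** (Projection onto a Gaussian range). *Let $M\in\mathbb R^{d\times k}$ with $d\ge k+2$, let $\zeta$ be standard Gaussian, and let $R$ project onto the range of $M+\zeta$. For every unit vector $v\in\mathbb R^k$,*

$$\mathbb E\|(I-R)\zeta v\|^2\le d-k,\qquad \mathbb E\|(M+\zeta)^+\|^2\le k,$$

*where $^+$ denotes the pseudoinverse.*

*Proof.* By rotation we may take $v=e_1$. Condition on the other columns of $M+\zeta$, and pass to the orthogonal complement of their span, which has dimension $p=d-k+1\ge3$. There the first column becomes $y=a+g$, with $a$ fixed and $g$ standard Gaussian. If $R_y$ projects onto $y$, then $(I-R)\zeta e_1=(I-R_y)g=-(I-R_y)a$. Two integrations by parts give

$$\mathbb E\|(I-R_y)g\|^2=\mathbb E\langle g,R_ya\rangle=(p-1)\,\mathbb E\frac{\langle y,a\rangle}{\|y\|^2}=(p-1)\Big(1-(p-2)\,\mathbb E\|y\|^{-2}\Big).$$

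This proves the first bound. Since the left-hand side is nonnegative, it also gives $\mathbb E\|y\|^{-2}\le1$. The second bound follows because $\|(M+\zeta)^+\|^2$ is the sum of the quantities $\|y\|^{-2}$ over the $k$ columns. ∎

### 5.3. The Limiting Generator

With $\gamma$ from Table 1, define on $\mathcal M_j$

$$\mathcal A_jf=\theta\,\mathrm{div}(H\nabla f)-\langle\nabla\ell+\theta\gamma\nabla z,\,H\nabla f\rangle,\qquad \mathcal A_0=0. \tag{5.4}$$

Here $H=I$, except for the abc-PSI with fresh noise. In that case $j=r$, and $H$ is left multiplication by $\kappa I+(1-\kappa)P_U$ with $\kappa=r/(m-r)$. The operator $\mathcal A_j$ is elliptic and symmetric with respect to the measure (2.4), whether or not this measure is finite.

With $D=Y_+-Y$, Taylor's formula gives, uniformly for bounded $Y$,

$$\mathcal A^hf(Y)=\frac1h\langle\nabla f(Y),\mathbb ED\rangle+\frac1{2h}\,\mathbb E\,\nabla^2f(Y)[D,D]+O(\varepsilon). \tag{5.5}$$

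In the following lemma, the trailing singular values of $Y$ may tend to zero at any rate relative to $h$.

**Lemma 5.2** (Generator near any rank). *Consider the bc-PSI or the BUG integrator with fresh noise. Let $f\in\mathcal D$ and $Y_*\in\mathcal M_j$ with $j\le r$. Then $\mathcal A^hf(Y)\to\mathcal A_jf(Y_*)$ as $h\to0$ and $\mathcal M_r\ni Y\to Y_*$.*

*Proof.* For $j=0$, the function $f$ is constant near $Y_*$, so let $j\ge1$. Split the SVD as $Y=U_a\Sigma_aV_a^\top+U_b\Sigma_bV_b^\top$, where the first term is $\Pi_jY$. Let $U_\perp$ and $V_\perp$ be orthonormal complements of $U_a$ and $V_a$. Write $\xi_\perp=U_\perp^\top\xi V_\perp$ and $\eta_\perp=U_\perp^\top\eta V_\perp$ for the normal blocks of the noise.

1. *To leading order, the projectors depend only on $\xi_\perp$.* By (5.1),

   $$(I-P)U_a=-(I-P)FV_a\Sigma_a^{-1}=O(\varepsilon). \tag{5.6}$$

   The matrix $M=\varepsilon^{-1}U_\perp^\top ZV_b$ is a shifted standard Gaussian matrix determined by $\xi_\perp$. Let $P^0$ project onto the range of $[U_a,U_\perp M]$. The projector $I-P$ annihilates $ZV_b=U_aU_a^\top FV_b+\varepsilon U_\perp M$, so (5.6) gives $(I-P)U_\perp M=O(\varepsilon)$.

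   By Lemma 5.1, $M^+$ is bounded in $L^2$. Hence $(I-P)P^0\to0$ in probability. Both projectors have rank $r$, so $P=P^0+o(1)$. By transposition, $Q=Q^0+o(1)$, where $Q^0$ is determined by $\xi_\perp$ and $Q^0V_a=V_a$.

2. *The mean of the discarded part.* Let $Y'=Y-hGP_V$, with nonzero singular triplets $(\sigma_i',u_i',v_i')$. Then $P$ projects onto the range of $(Y'+\varepsilon\xi)P_V$. Reflecting $u_i'$ and $v_i'$ simultaneously preserves $Y'$, $P_V$, and the law of $\xi$. Hence $\mathbb EP$ commutes with the reflection of $u_i'$, and $u_i'$ is an eigenvector of $\mathbb EP$. Since $\sigma_i'(I-P)u_i'=-\varepsilon(I-P)\xi v_i'$, we obtain

   $$\mathbb E(I-P)Y'=\varepsilon^2\sum_i\mathbb E\|(I-P)\xi v_i'\|^2\;\frac{u_i'v_i'^\top}{\sigma_i'}.$$

   The terms with $i>j$ are orthogonal to $\nabla f(Y')$. For $i\le j$, the distance of $v_i'$ from the range of $V_a$ tends to zero, and $\xi V_a$ is independent of $P^0$. The expectation therefore tends to $m-r$.

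   Moreover, $\nabla f(Y')-\nabla f(Y)=O(h)$ and $(I-P)Y'=O(\varepsilon)$. Since $\nabla f=\nabla f(Y)$ is tangent at $\Pi_jY$, (5.6) gives $(I-P)\nabla f\,(I-P_V)=O(\varepsilon)$. Inserting $Y=Y'+hGP_V$, we conclude that

   $$\langle\nabla f,\mathbb E(I-P)Y\rangle=\varepsilon^2(m-r)\langle\nabla f,\nabla z\rangle(Y_*)+h\,\mathbb E\langle\nabla f,(I-P)G\rangle+o(h). \tag{5.7}$$

3. *The drift.* For the bc-PSI,

   $$D=-(I-P)Y+\varepsilon P\eta-hPG+O(\varepsilon^3).$$

   Fresh noise has $\mathbb E[P\eta]=0$, so (5.7) yields

   $$h^{-1}\langle\nabla f,\mathbb ED\rangle\longrightarrow-\langle\nabla f,\nabla\ell+\theta\gamma\nabla z\rangle(Y_*) \tag{5.8}$$

   with $\gamma=2(m-r)$. For the BUG integrator, with $\Gamma=(I-P)Y(I-Q)$,

   $$D=-(I-P)Y-Y(I-Q)+\Gamma+\varepsilon P\eta Q-hPGQ+O(\varepsilon^3).$$

   By (5.1), $\Gamma=\varepsilon\Gamma^0+o(\varepsilon)$, where $\Gamma^0=-(I-P^0)\xi P_V(I-Q^0)$ depends only on $\xi_\perp$. By (5.6),

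   $$U_a^\top\Gamma=-\varepsilon^2\Sigma_a^{-1}(\xi V_a)^\top\Gamma^0+o(\varepsilon^2),$$

   which has mean $o(h)$. The same holds for $\Gamma V_a$, so $\langle\nabla f,\mathbb E\Gamma\rangle=o(h)$.

   Now apply (5.7) and its transpose. The gradient terms add up to

   $$(I-P)G+G(I-Q)+PGQ=G+(I-P)G(I-Q),$$

   and $(I-P)\nabla f\,(I-Q)=O(\varepsilon)$. This gives (5.8) with $\gamma=2(m+n-2r)$.

4. *The diffusion.* By step 1, $D=\varepsilon D^0+o(\varepsilon)$, where

   $$D^0=(I-P^0)\xi P_V+P_U\xi(I-Q^0)+\Gamma^0+P^0\eta Q^0.$$

   For the bc-PSI, we read this formula with $Q^0=I$ and $\Gamma^0=0$. The normal block of $D^0$ is determined by $(\xi_\perp,\eta_\perp)$. Its three tangent blocks are

   $$U_a^\top\eta V_a,\qquad U_\perp^\top\big[(I-P^0)\xi+P^0\eta\big]V_a,\qquad U_a^\top\big[\xi(I-Q^0)+\eta Q^0\big]V_\perp.$$

   Given $(\xi_\perp,\eta_\perp)$, these are independent standard Gaussian matrices. Therefore $\mathbb E\,\nabla^2f(\Pi_jY)[D^0,D^0]=\Delta f(\Pi_jY)$, and the second term of (5.5) tends to $\theta\Delta f(Y_*)$. ∎

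**Lemma 5.3** (Generator of the remaining variants). *Consider the abc-PSI with either kind of noise, or the bc-PSI with shared noise, and let $f\in\mathcal D$. Then $\mathcal A^hf$ is bounded on bounded sets, uniformly for small $h$. Moreover, $\mathcal A^hf(Y)\to\mathcal A_rf(Y_*)$ as $h\to0$ and $Y\to Y_*\in\mathcal M_r$.*

*Proof.* For the abc-PSI, $f(Y_+)=f(\widehat Y)$ unless $\|\widehat Y-Y\|>a$. We may therefore use $D=\widehat Y-Y$ in (5.5).

1. *Shared noise.* Let $R=P$ for the bc-PSI and $R=\widehat P$ for the abc-PSI. Then

   $$D=F-(I-R)F(I-P_V)+O(\varepsilon^3).$$

   The projector $R$ depends only on $\xi V$, which is independent of $\xi(I-P_V)$. Hence $\mathbb ED=O(h)$, which proves boundedness.

   Near $Y_*\in\mathcal M_r$ we have $(I-R)U=O(\varepsilon)$, so $\langle\nabla f,\mathbb ED\rangle=-h\langle\nabla f,G\rangle+o(h)$. Up to $o(1)$, the tangent part of $D/\varepsilon$ is that of $\xi$. The normal part is, up to $o(1)$, linear in $\xi_\perp$ with coefficients depending on $\xi V$. The two parts are thus asymptotically uncorrelated, and we obtain (5.4) with $\gamma=0$.

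2. *Fresh noise.* Here $D=\widehat P(\varepsilon\eta-hG)$, so again $\mathbb ED=O(h)$. The range of $\widehat P-P_U$ is asymptotically a uniform $r$-dimensional subspace of the complement of $U$. Thus $\mathbb E\widehat P=\kappa I+(1-\kappa)P_U+o(1)$. Given $\xi$, the mean and the covariance of $D$ are linear in $\widehat P$. The limit of (5.5) is therefore

   $$\theta\kappa\,\Delta f+\theta(1-\kappa)\,\Delta_Lf-\langle\nabla\ell,H\nabla f\rangle,$$

   where $\Delta_Lf$ is the Euclidean Laplacian of $L\mapsto f(UL^\top)$.

   By (2.2), $d\mathrm{vol}_r\propto e^{(m-r)z}\,dU\,dL$. Hence $\Delta_Lf=\mathrm{div}(P_U\nabla f)-(m-r)\langle\nabla z,\nabla f\rangle$. Since $H\nabla z=\nabla z$ and $(1-\kappa)(m-r)=m-2r$, we obtain (5.4). ∎

**Corollary 5.4** (Stationary equation). *For $f\in\mathcal D$, the supremum of $|\mathcal A^hf|$ over $\mathcal M_r$ stays bounded as $h\to0$. For the variants of Lemma 5.2,*

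$$\sum_{j\le r}\int_{\mathcal M_j}\mathcal A_jf\,d\mu=0. \tag{5.9}$$

*For the variants of Lemma 5.3, the same holds if $f$ is supported in $\{\sigma_r>0\}$.*

*Proof.* By (5.2), $\mathcal A^hf\to0$ uniformly outside a large ball. In the cases where (5.9) is claimed, the lemmas give convergence along every sequence $(h,Y)\to(0,Y_*)$. Since $\mathcal M_r$ is dense among the matrices of rank at most $r$, the limit function is continuous on that set. By compactness, the convergence is uniform. Now (5.9) follows from (5.3). Boundedness follows from this uniform convergence or from Lemma 5.3. ∎

### 5.4. No Mass Below the Surviving Rank

Equation (5.9) does not determine $\mu$, since the point mass at zero always solves it. We need an estimate that remains informative at the scale of the noise.

**Lemma 5.5** (Growth of the largest small singular value). *Let $Y_*\in\mathcal M_j$ with $0\le j<q$, and let $t=\sigma_{j+1}^2$. Then $\liminf\mathcal A^ht(Y)\ge2\theta$ as $h\to0$ and $\mathcal M_r\ni Y\to Y_*$.*

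*Proof.* Write $\Lambda_k=\sigma_1^2+\dots+\sigma_k^2$, so that $t=\Lambda_{j+1}-\Lambda_j$. We treat the noise, the gradient, and the projection separately.

1. *Noise.* Let $A\in\mathbb R^{r\times n}$ and $A'=A+\varepsilon\zeta$, with $\zeta$ standard Gaussian. For $k\le r$, let $T$ contain $k$ leading right singular vectors of $A$, and let $R$ project onto the range of $A'T$. Then

   $$\Lambda_k(A')\ge\|RA'\|^2=\|A'T\|^2+\|RA'(I-P_T)\|^2.$$

   Since $R$ is independent of $\zeta(I-P_T)$, it follows that

   $$\mathbb E\Lambda_k(A')\ge\Lambda_k(A)+\varepsilon^2k(n+r-k).$$

   Near a matrix of rank $j$, the function $\Lambda_j$ is smooth. At such a matrix its Hessian is twice the tangent projector, which has rank $j(n+r-j)$. Hence $\mathbb E\Lambda_j(A')=\Lambda_j(A)+\varepsilon^2j(n+r-j)+o(h)$ when the singular values of $A$ tend to those of $Y_*$. Subtracting this from the bound for $k=j+1$ gives

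   $$\mathbb E\,t(A')\ge t(A)+\varepsilon^2(n+r-2j-1)-o(h). \tag{5.10}$$

2. *Gradient.* By Weyl's inequality, a perturbation of size $O(h)$ lowers $t$ by at most $O(h\sqrt t)=o(h)$.

3. *Projection.* Passing from $Y$ to $PY$ subtracts $Y^\top(I-P)Y=O(\varepsilon^2)$ from the Gram matrix $Y^\top Y$. As functions of the Gram matrix, $\Lambda_{j+1}$ is convex and $\Lambda_j$ is smooth near $Y_*^\top Y_*$. Therefore

   $$t(PY)\ge t(Y)-\|(I-P)Yv_{j+1}\|^2-O(\varepsilon^4).$$

   By (5.1) and Lemma 5.1, $\mathbb E\,t(PY)\ge t(Y)-\varepsilon^2(m-r)-o(h)$.

For the bc-PSI with fresh noise, we apply steps 3, 2, and 1 in this order. Step 1 is applied conditionally on $\xi$, in an orthonormal basis of the range of $P$. The event $\|\xi\|>\varepsilon^{-1/2}$ contributes $o(h)$. The mean of $t$ thus increases by at least

$$\varepsilon^2\big(n+r-2j-1-(m-r)\big)-o(h)=\varepsilon^2\delta_{j+1}-o(h),$$

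and $\delta_{j+1}\ge1$ because $j+1\le q$.

For the abc-PSI, $t(Y_+)\ge t(U^\top\widehat Y)$ and $U^\top\widehat Y=U^\top(Y+F(Y,\eta))$, so steps 1 and 2 suffice. For the bc-PSI with shared noise, $t(Y_+)\ge t(Y_+V)$ and $Y_+V=ZV+O(\varepsilon^3)$, so the transposes of steps 1 and 2 suffice. For the BUG integrator, $q=0$ and there is nothing to prove. ∎

**Lemma 5.6** (Lower bound on the rank). *We have $\mu(\mathcal M_j)=0$ for $j<q$.*

*Proof.* Let $0\le\chi\in\mathcal D$ have no matrix of rank below $j$ in its support. Let $\psi$ be smooth and nondecreasing on $[0,\infty)$, with $\psi'(0)=1$ and $\psi=0$ on $[1,\infty)$. For $\rho>0$, put $\psi_\rho=\rho\,\psi(t/\rho)$. As a function of the weight, $\psi_\rho$ is bounded by $C\rho$ and has Lipschitz constant at most $C\sqrt\rho$. The discrete product rule, (5.2), and Corollary 5.4 give

$$\mathcal A^h(\chi\psi_\rho)\ge\chi\,\mathcal A^h\psi_\rho-C\sqrt\rho-o(1).$$

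Here $C$ is independent of $\rho\le1$, and $o(1)$ is uniform in $Y$ for fixed $\rho$.

By Lemma 5.5 and compactness, $\mathcal A^ht\ge\theta$ on $\operatorname{supp}\chi\cap\{t\le\rho\}$ once $\rho$ and $h$ are small. By Weyl's inequality, $\mathbb E(t(Y_+)-t(Y))^2\le Cht+Ch^2$ on $\operatorname{supp}\chi$. A Taylor expansion of $\psi$ now yields

$$\mathcal A^h(\chi\psi_\rho)\ge\theta\chi\,\psi'(t/\rho)-C\,\frac t\rho\,\big|\psi''(t/\rho)\big|-C\sqrt\rho-o(1).$$

The first two terms on the right are bounded and continuous, so (5.3) implies

$$\theta\int\chi\,\psi'(t/\rho)\,d\mu\le C\int\frac t\rho\,\big|\psi''(t/\rho)\big|\,d\mu+C\sqrt\rho.$$

As $\rho\to0$, the integrand on the right stays bounded and tends to zero everywhere, including where $t=0$. Hence $\int_{\{t=0\}}\chi\,d\mu=0$. Since $\chi$ can be chosen positive near any given point of $\mathcal M_j$, the claim follows. ∎

### 5.5. No Mass Above the Surviving Rank

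**Lemma 5.7** (Upper bound on the rank). *We have $\mu(\mathcal M_j)=0$ for $j>q$.*

*Proof.* Only the variants of Lemma 5.2 can have $q<r$. Suppose that the claim fails, and let $j>q$ be the largest index with $\mu(\mathcal M_j)>0$. Then $\delta_j\le0$. By (5.9), $\int_{\mathcal M_j}\mathcal A_jg\,d\mu=0$ for all $g\in C_c^\infty(\mathcal M_j)$.

From (2.3) we obtain $\mathcal A_jz=\theta(\delta_j-2)\tau-\langle\nabla\ell,\nabla z\rangle$. Since $\tau\ge e^{-2z/j}$,

$$|\langle\nabla\ell,\nabla z\rangle|\le B\sqrt\tau+\lambda j\le\theta\beta(z)\tau,\qquad\text{where }\ \beta(z)=\frac{Be^{z/j}+\lambda je^{2z/j}}\theta.$$

Define

$$\Phi(z)=\exp\Big(2z-2\int_{-\infty}^z\beta(y)\,dy\Big),\qquad g_k=\int_{-\infty}^z\Phi(y)\,\phi(y+k)\,dy.$$

The function $g_k$ is bounded and vanishes for $z\le1-k$. Using $\Phi'=(2-2\beta)\Phi$ and $\delta_j\le0$, we find

$$\mathcal A_jg_k\le-\theta\tau\,\beta(z)\Phi(z)\,\phi(z+k)+\theta\tau e^{2z}\phi'(z+k). \tag{5.11}$$

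Moreover, $|\mathcal A_jg_k|\le C\tau e^{2z}\le Cj\|Y\|^{2j-2}$, which is $\mu$-integrable.

The product of $g_k$ and $1-\phi(\|Y\|^2/R^2)$ belongs to $C_c^\infty(\mathcal M_j)$. We have $|\mathcal A_j\|Y\|^2|\le C(1+\|Y\|^2)$ and $\langle\nabla z,Y\rangle=j$. Hence the terms produced by this cutoff are uniformly bounded and vanish pointwise as $R\to\infty$. It follows that $\int_{\mathcal M_j}\mathcal A_jg_k\,d\mu=0$.

We integrate (5.11) and let $k\to\infty$. The last term vanishes by dominated convergence, which leaves $\int_{\mathcal M_j}\tau\beta\Phi\,d\mu\le0$. The integrand is positive, so $\mu(\mathcal M_j)=0$, a contradiction. ∎

### 5.6. Convergence to the Gibbs Measure

Lemmas 5.6 and 5.7 show that $\mu(\mathcal M_q)=1$. Let $q\ge1$ and $\pi=\pi_{q,\gamma}$. By (5.9) and interior elliptic regularity, $\mu=w\pi$ with a smooth function $w\ge0$ satisfying $\mathcal A_qw=0$. Since $\mathcal M_q$ is connected, $w>0$. Integration by parts gives

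$$\int\Big\langle H\nabla w,\nabla\frac{\zeta^2}{1+w}\Big\rangle\,d\pi=0 \tag{5.12}$$

for every Lipschitz function $\zeta$ with compact support in $\mathcal M_q$.

If $\delta_q=1$, the density of $\sigma_q$ under $\pi$ does not vanish at zero, and we need a boundary condition. This case occurs only for the bc-PSI with fresh noise and even $m-n\ge0$. It includes square layers.

**Lemma 5.8** (Reflection at the boundary). *If $\delta_q=1$, then (5.12) holds for every Lipschitz function $\zeta$ with compact support in $\mathcal M_q\cup\mathcal M_{q-1}$, and $\nabla w\in L^2(\pi)$ on that support.*

The proof is given in Appendix A. We can now prove the main result.

**Theorem 5.9** (Limit laws and surviving rank). *Under (A1)–(A3), let $Y_k$ be the iterates of one of the variants in Table 1, with the corresponding $q$ and $\gamma$. Then*

$$\mu_{h,N}\longrightarrow\pi_{q,\gamma}\quad\text{weakly as }h\to0\text{ and }Nh\to\infty.$$

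*In particular, at a uniformly chosen iteration, $\sigma_{q+1}$ tends to zero in probability, while $\sigma_1,\dots,\sigma_q$ converge in law to positive random variables.*

*Proof.* By tightness, it suffices to identify every limit point $\mu$. For $q=0$, this is Lemma 5.7. For $q\ge1$, (5.12) and the Cauchy–Schwarz inequality give

$$\int\zeta^2\,\frac{\langle H\nabla w,\nabla w\rangle}{(1+w)^2}\,d\pi\le4\int\|\nabla\zeta\|^2\,d\pi. \tag{5.13}$$

Let $i=q$ if $\delta_q\ge2$, and $i=q-1$ if $\delta_q=1$. If $i\ge1$, then (2.2) shows that $\pi(\sigma_i<s)\le Cs^2$. For $s<1$, the function

$$\zeta_s=\min\Big\{1,\ \max\Big\{0,\ \frac{\log(\sigma_i/s^2)}{\log(1/s)}\Big\}\Big\}$$

therefore satisfies $\int\|\nabla\zeta_s\|^2\,d\pi=O(1/\log(1/s))$ as $s\to0$. If $i=0$, put $\zeta_s=1$.

The function $\zeta=\zeta_s\,(1-\phi(s\|Y\|))$ is admissible in (5.12), by Lemma 5.8 when $\delta_q=1$. As $s\to0$, it tends to one pointwise, and the right-hand side of (5.13) tends to zero. Thus $\nabla w=0$, and $\mu=\pi$. ∎

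## 6. Mini-Batch Noise in Linear Regression

Theorem 5.9 uses the noise model (2.1) and a limit. We now show that the bc-PSI also fails on layers with $m>n$ for actual mini-batches of fixed size, at a fixed learning rate. No weight decay is involved.

### 6.1. Trapping Near Zero

Let the inputs be standard Gaussian vectors $x\in\mathbb R^n$, and let the labels be $Ax+e$ with independent standard Gaussian $e\in\mathbb R^m$. A batch of size $b$ has inputs $X\in\mathbb R^{n\times b}$ and label noise $E\in\mathbb R^{m\times b}$. Gradient descent on the squared error of this batch has the increment

$$F(W)=\frac hb\big(E-(W-A)X\big)X^\top.$$

We run (3.2) with this increment and with independent batches in the $K$- and $L$-steps. We keep $r$ basis vectors even if $S$ is singular, so the initial value $Y_0=0$ is allowed. Put $\nu=h\sqrt{m/b}$.

**Theorem 6.1** (Exponentially long trapping of the bc-PSI). *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Suppose that*

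$$n\le\alpha m,\qquad 1\le r\le\min\{n,cb\},\qquad b\le m,\qquad \|A\|_2\le c,\qquad \nu\le c.$$

*If $\|Y_0\|_2\le\nu/\sqrt{1-\alpha}$, then for every $N$, with probability at least $1-Ne^{-cb}$,*

$$\|Y_k\|_2\le\frac{\nu}{\sqrt{1-\alpha}}\qquad\text{for all }k\le N.$$

*Proof.* Let $s^2=1/(1-\alpha)$. It suffices to show that $\|Y\|_2\le s\nu$ implies $\|Y_+\|_2\le s\nu$ with probability at least $1-e^{-cb}$. In this proof, $O(\cdot)$ refers to the spectral norm, with constants depending only on $\alpha$.

We use the following bound [7, Theorem II.13]. For $d\ge k$, the singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+u$ of $\sqrt d$, except with probability $2e^{-u^2/2}$. We apply it fewer than twenty times, with $u=4\sqrt{cb}$. Since $cb\ge1$, the total exceptional probability is below $e^{-cb}$.

1. *One batch.* Fix $W$ with $\|W\|_2\le s\nu$ and matrices $U,V$ with $r$ orthonormal columns. Let

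   $$J=\frac{F(W)}\nu=\frac{\big(E-(W-A)X\big)X^\top}{\sqrt{mb}}.$$

   We claim that

   $$(JV)^\top JV=I+O(\sqrt c),\qquad U^\top JV=O(\sqrt c),\qquad \|U^\top J\|_2^2\le\alpha+O(\sqrt c). \tag{6.1}$$

   Take QR decompositions $X^\top V=O_1R_1$ and $E^\top U=O_2R_2$. The singular values of $R_1$ and $R_2$ are $\sqrt b\,(1+O(\sqrt c))$. By independence of $X$ and $E$, the matrices $EO_1$, $U^\top EO_1$, and $XO_2$ are standard Gaussian, of sizes $m\times r$, $r\times r$, and $n\times r$. This proves (6.1) for the part $EX^\top/\sqrt{mb}$ of $J$.

   For the other part, we have $W-A=O(c)$ and $X=O(\sqrt m)$. Since $U^\top(W-A)$ has rank at most $r$, we also have $U^\top(W-A)X=O(c\sqrt b)$. This part therefore changes $JV$ and $U^\top J$ by $O(c)$.

2. *The $K$-step and the projection.* Write $Y/\nu=USV^\top$, $K_0=US$, and $K_1=K_0+JV$. By (6.1),

   $$K_1^\top K_1=S^\top S+I+O(\sqrt c),\qquad K_1^\top K_0=S^\top S+O(\sqrt c).$$

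   Hence $K_0^\top PK_0=(S^\top S)^2(S^\top S+I)^{-1}+O(\sqrt c)$, and

   $$\frac{\|PY\|_2^2}{\nu^2}\le\frac{s^4}{s^2+1}+O(\sqrt c)=s^2-\frac1{2-\alpha}+O(\sqrt c).$$

3. *The $L$-step.* Write $PY/\nu=U_1\bar SV^\top$, where $P=U_1U_1^\top$. The second batch is independent of the first, so its scaled increment $J'$ satisfies (6.1) with $PY$, $U_1$, and $V$. We have $U_1^\top Y_+/\nu=\bar SV^\top+U_1^\top J'$. Multiplying this matrix by its transpose gives

   $$\frac{\|Y_+\|_2^2}{\nu^2}\le s^2-\frac1{2-\alpha}+\alpha+O(\sqrt c)=s^2-\frac{(1-\alpha)^2}{2-\alpha}+O(\sqrt c).$$

   For small $c$, the right-hand side is at most $s^2$. ∎

The trap has radius $O(h)$, whereas the optimal weight $\Pi_rA$ does not depend on $h$. Lowering the learning rate therefore only moves the iterates closer to zero. If the batch is shared, then $Y_+V=\nu K_1$ exactly. By (6.1), $\sigma_r^2$ then grows by $\nu^2(1-O(\sqrt c))$ per step, with high probability, until the iterates leave the trap.

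### 6.2. Discussion

The bc-PSI and the abc-PSI approximate the same gradient flow, but under fresh noise they have different limit laws, which can live on manifolds of different rank. The term that [13] removes by augmentation thus has a real effect on training. There are three ways to prevent the collapse of the bc-PSI: share the noise, augment the basis, or transpose the layer so that $m\le n$. Only the first also removes the log-determinant penalty.

Theorem 5.9 concerns a single layer with isotropic noise, and it gives no rate. At low temperature, the collapse of a singular value that the loss strongly favors may take very long. The descent analysis in [13] uses one stochastic gradient per iteration, which corresponds to shared noise. We do not claim that the mechanism found here caused the training failures reported there. The surviving rank under anisotropic noise remains open.

## References

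[1] M. Bachmayr, H. Eisenmann, E. Kieri, and A. Uschmajew, *Existence of dynamical low-rank approximations to parabolic problems*, Math. Comp., 90 (2021).

[2] V. I. Bogachev, N. V. Krylov, and M. Röckner, *On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions*, Comm. Partial Differential Equations, 26 (2001).

[3] M.-F. Bru, *Wishart processes*, J. Theoret. Probab., 4 (1991).

[4] G. Ceruti, J. Kusch, and C. Lubich, *A rank-adaptive robust integrator for dynamical low-rank approximation*, BIT, 62 (2022).

[5] G. Ceruti and C. Lubich, *An unconventional robust integrator for dynamical low-rank approximation*, BIT, 62 (2022).

[6] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, *Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks*, NeurIPS, 2023.

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

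[8] J. A. Díaz-García, R. Gutiérrez Jáimez, and K. V. Mardia, *Wishart and pseudo-Wishart distributions and some applications to shape theory*, J. Multivariate Anal., 63 (1997).

[9] A. Hnatiuk, J. Kusch, L. Kusch, N. R. Gauger, and A. Walther, *Stochastic aspects of dynamical low-rank approximation in the context of machine learning*, preprint, 2024.

[10] S. Jastrzębski et al., *Three factors influencing minima in SGD*, arXiv:1711.04623.

[11] E. Kieri, C. Lubich, and H. Walach, *Discretized dynamical low-rank approximation in the presence of small singular values*, SIAM J. Numer. Anal., 54 (2016).

[12] O. Koch and C. Lubich, *Dynamical low-rank approximation*, SIAM J. Matrix Anal. Appl., 29 (2007).

[13] J. Kusch, S. Schotthöfer, and A. Walter, *An augmented backward-corrected projector splitting integrator for dynamical low-rank training*, arXiv:2502.03006.

[14] C. Lubich and I. V. Oseledets, *A projector-splitting integrator for dynamical low-rank approximation*, BIT, 54 (2014).

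[15] G. Menon, A. J. Stromme, and A. Vacher, *On the implicit regularization of Langevin dynamics with projected noise*, arXiv:2602.12257.

[16] S. Schotthöfer, E. Zangrando, J. Kusch, G. Ceruti, and F. Tudisco, *Low-rank lottery tickets: Finding efficient low-rank neural networks via matrix differential equations*, NeurIPS, 2022.

[17] C. M. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist., 9 (1981).

[18] A. Varre, M. Sagitova, and N. Flammarion, *SGD vs GD: Rank deficiency in linear networks*, NeurIPS, 2024.

[19] M. Welling and Y. W. Teh, *Bayesian learning via stochastic gradient Langevin dynamics*, ICML, 2011.

[20] T. Yu, S. Zheng, J. Lu, G. Menon, and X. Zhang, *Riemannian Langevin Monte Carlo schemes for sampling PSD matrices with fixed rank*, arXiv:2309.04072.

[21] S. Zhang and J. Hu, *Robust high-order projector-splitting integrators*, arXiv:2608.17157.

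## Appendix A. Proof of Lemma 5.8

We use the following regularity theorem from [2]. Suppose that a finite measure on an open subset of $\mathbb R^d$ annihilates $\sum a^{ik}\partial_{ik}g+\sum b^i\partial_ig$ for all $g\in C_c^\infty$. If $(a^{ik})$ is Lipschitz and uniformly positive definite and $b$ is bounded, then the measure has a density in $W^{1,p}_{\mathrm{loc}}$ for every $p<\infty$.

*Proof.* Here $H=I$ and $\gamma=m+n-2q$. By a partition of unity, we may work near one point of $\mathcal M_{q-1}$. Let $\Omega\subset\mathcal M_{q-1}$ be a small coordinate ball around it, or the point itself if $q=1$. For $x\in\Omega$, choose smooth orthonormal complements $U_\perp(x)$ and $V_\perp(x)$ of its column and row spaces. We parametrize $\mathcal M_q$ by

$$Y=x+s\,U_\perp(x)\,\omega\,V_\perp(x)^\top,\qquad (x,s,\omega)\in\Omega\times(0,s_0)\times\mathcal S,$$

where $\mathcal S$ is the manifold of $(m-q+1)\times(n-q+1)$ matrices of rank one and unit norm. We shrink $\Omega$ and $s_0$ when needed.

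In the frame $(dx,ds,s\,d\omega)$, the metric is smooth up to $s=0$, where it is a product metric. Also, $\nabla s=u_qv_q^\top=\partial_sY$. Since $\dim\mathcal S=m+n-2q=\gamma$, the powers of $s$ in (2.4) cancel. Thus $d\pi=p\,dx\,ds\,d\omega$ with a function $p$ that is smooth and positive up to $s=0$.

1. *Interior estimate.* Near a point with $s=s_1$, rescale $x$ and $s$ by $1/s_1$. The equation $\mathcal A_qw=0$ becomes uniformly elliptic with uniformly smooth coefficients. The Harnack inequality and Schauder estimates give

   $$\|\nabla w\|\le Cw/s. \tag{A.1}$$

   Since $\mathcal S$ is compact and connected, it follows that $\max_\omega w\le C\min_\omega w$.

2. *The function $w$ is bounded.* On functions $g(x,s)$, the generator has the form

   $$\mathcal A_qg=\theta\,\partial_s^2g+\sum a^{ik}\partial_{x_i}\partial_{x_k}g+b\cdot\nabla_{x,s}\,g.$$

   The coefficients are smooth in $(x,s,\omega)$ up to $s=0$, and $a=a_0(x)+s\,a_1(x,s,\omega)$ with $a_0$ positive definite.

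   Let $g\in C_c^\infty(\Omega\times[0,s_0))$ be independent of $s$ near $s=0$. Composing $W\mapsto g(\Pi_{q-1}W,\|W-\Pi_{q-1}W\|)$ with the thresholding map of Section 5.2, at a small threshold, extends $g$ to an element of $\mathcal D$. Hence (5.9) gives

   $$\int\mathcal A_qg\,d\mu=0. \tag{A.2}$$

   Identity (A.2) extends to all compactly supported smooth $g$ that are even in $s$. To see this, apply it to $g(x,0)+\phi(ks)\big(g(x,s)-g(x,0)\big)$, whose second derivatives are bounded, and let $k\to\infty$.

   Let $\bar w=\int wp\,d\omega$, and let $\bar a,\bar a_1,\bar b$ be the averages of $a,a_1,b$ with respect to $wp\,d\omega/\bar w$. Then (A.2) is an equation for the measure $\bar w\,dx\,ds$ with coefficients $\bar a$ and $\bar b$. By (A.1), the derivatives of $\bar a_1$ are $O(1/s)$, so $\bar a=a_0+s\bar a_1$ is Lipschitz.

   Extend $\bar w$ and the coefficients evenly to $s<0$, except for the $s$-component of $\bar b$, which is extended oddly. The equation then holds for all test functions, because their odd parts contribute zero. By the cited theorem, $\bar w$ is locally bounded and locally in $H^1$ across $s=0$. Step 1 now shows that $w$ is bounded. Moreover, the weighted mean $w_0=\bar w/\int p\,d\omega$ satisfies $\nabla w_0\in L^2(\pi)$.

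3. *The function $w$ has finite energy.* The manifold $\mathcal S$ is a quotient of the product of the unit spheres of dimensions $m-q$ and $n-q$. Its spectral gap is therefore at least $2$. For small $s_0$, the Poincaré inequality on $\mathcal S$ gives

   $$\int_{\mathcal S}\frac{(w-w_0)^2}{s^2}\,p\,d\omega\le\frac9{16}\int_{\mathcal S}\|\nabla w\|^2\,p\,d\omega. \tag{A.3}$$

   Let $\chi(x,s)$ be a cutoff supported in the chart, and put $\chi_k=\chi\min\{1,ks\}^{3/5}$. By (A.1) and step 2, the integral $I_k=\int\chi_k^2\|\nabla w\|^2\,d\pi$ is finite.

   Test $\mathcal A_qw=0$ with $\chi_k^2(w-w_0)$. The boundary term at $s=s_1$ is $O(s_1^{1/5})$ and vanishes as $s_1\to0$. Using $\|\nabla\chi_k\|\le C+\frac35\chi_k/s$ and (A.3), we obtain

   $$I_k=\int\chi_k^2\langle\nabla w,\nabla w_0\rangle\,d\pi-2\int\chi_k(w-w_0)\langle\nabla w,\nabla\chi_k\rangle\,d\pi\le C\sqrt{I_k}+\frac9{10}I_k.$$

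   The constant does not depend on $k$. Letting $k\to\infty$ gives $\chi\nabla w\in L^2(\pi)$.

4. *The weak boundary condition.* We show that $\int\langle\nabla w,\nabla v\rangle\,d\pi=0$ for every bounded $v$ with $\nabla v\in L^2(\pi)$ and compact support in $\Omega\times[0,s_0)\times\mathcal S$.

   If $v=g(x,s)$ is smooth and independent of $s$ near $s=0$, this follows from (A.2) by integration by parts. There is no boundary term, since $\langle\nabla g,\nabla s\rangle=\partial_sg=0$ near $s=0$. Such functions are dense among the compactly supported $H^1$ functions on $\Omega\times[0,s_0)$. The identity therefore holds for the unweighted mean $\bar v$ of a general $v$ over $\mathcal S$.

   By the Poincaré inequality on $\mathcal S$, we have $(v-\bar v)/s\in L^2(\pi)$. Hence $\phi(ks)(v-\bar v)\to v-\bar v$ in $H^1(\pi)$. These approximations have compact support in $\mathcal M_q$, where $\mathcal A_qw=0$. The identity thus holds for $v-\bar v$ as well.

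Applying step 4 to the localized pieces of $\zeta^2/(1+w)$ proves (5.12). ∎
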